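# Exact Boundedness Criteria for Hebbian Subspace Algorithms, and the Critical Step Size of the Weighted Subspace Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The performance analysis of Hebbian subspace algorithms by Delmas and Alberge depends on a boundedness property that they left open. We determine when this property holds for inputs in the unit ball. Their dominant subspace algorithms belong to a family indexed by a coupling matrix $C$. Suppose that all neurons use the same step size. We prove that the iterates are bounded for all inputs and all small steps if and only if $CD+DC^T\succeq \mathbf 1\mathbf 1^T+CC^T$ for some diagonal matrix $D$. Deleting $CC^T$ gives the exact criterion for steps with a small sum of squares. The weighted subspace algorithm (WSA) fails both tests: from every full-rank state, and for every nonsummable step sequence, some bounded input makes it unbounded. We then find its stability threshold for independent inputs whose common density is bounded and has the unit ball as support. For steps $c/\sqrt{t+t_0}$ with $t_0$ large, the critical value is $c=\sqrt2/(\kappa-1)$, where $\kappa$ is the ratio of the extreme weights.

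## 1 Introduction

Delmas and Alberge [1] computed the asymptotic covariances of four adaptive eigenvector estimators, known as SGA, GHA, WSA and OFA. The approximation theorem they apply presupposes almost sure convergence with decreasing steps, which requires the iterates to stay bounded. They describe this requirement as a challenging problem, recall its solution for one neuron with bounded inputs [2], and proceed formally in the other cases.

It is natural to expect that bounded inputs and small steps always suffice. We show exactly how far this is true. For a family containing SGA, GHA, WSA and the subspace rule SNL, with a common step size, boundedness is equivalent to the feasibility of one linear matrix inequality. The main point is necessity. If boundedness holds for all inputs from even one full-rank state at one constant step, then it has a certificate of the form $W^TW\preceq D$ with $D$ diagonal.

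The WSA has no such certificate, although the desired eigenvectors form a stable equilibrium of its mean field. Its analysis therefore cannot be completed along the lines of [2]. We prove almost sure boundedness by another route, for steps below an explicit threshold, and show that this threshold cannot be raised.

Section 2 describes the algorithms. Section 3 reviews earlier results, states the criteria and applies them. Section 4 gives the critical step size of the WSA. The proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\succeq$ for the positive semidefinite order. The vector of ones is $\mathbf 1$, the $i$th coordinate vector is $e_i$, and $u\circ v$ is the entrywise product.

## 2 The algorithms under study

### 2.1 General structure

Let $n\ge r$ and $W=(w_1,\dots,w_r)\in\mathbb R^{n\times r}$. Given an input $x$, put $y=W^Tx$. One step of size $\gamma\ge0$ is

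$$w_k^+=w_k+\gamma\alpha_k\,y_k\Big(x-\sum_{i=1}^r c_{ki}\,y_i\,w_i\Big),\qquad k=1,\dots,r. \tag{2.1}$$

The coupling matrix $C=(c_{ki})$ is any real matrix with unit diagonal, and the relative gains $\alpha_k$ are positive. With $Y=\mathrm{Diag}(y)$ and $A=\mathrm{Diag}(\alpha)$,

$$W^+=W(I-\gamma M)+\gamma\,xy^TA,\qquad M=YC^TAY. \tag{2.2}$$

The iterates $W_t$ result from inputs $x_t$ and deterministic steps $\gamma_t$. Unless stated otherwise, $A=I$.

### 2.2 Particular algorithms

The dominant subspace algorithms SNL, GHA, SGA and WSA reviewed in [1] correspond to the following couplings.

| Algorithm | $c_{ki}$ for $i<k$ | $c_{ki}$ for $i>k$ |
|---|---|---|
| SNL | $1$ | $1$ |
| GHA [3] | $1$ | $0$ |
| SGA | $1+\alpha_i/\alpha_k$ | $0$ |
| WSA [4] | $\beta_k/\beta_i$ | $\beta_k/\beta_i$ |

For the WSA we always assume $r\ge2$ and $0<\beta_1<\dots<\beta_r$. The minor component algorithm OFA is not of the form (2.1); it is treated in a remark in Section 3.4.

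### 2.3 Inputs

Inputs are *admissible* if $|x_t|\le1$ for all $t$. The update depends only on $\gamma xx^T$. Hence another bound on the inputs amounts to rescaling the steps, and a smaller step can be imitated by shortening the input.

Inputs are *rich* if they are i.i.d. with a bounded density whose support is the closed unit ball. A nondegenerate Gaussian vector conditioned to lie in the ball is an example.

## 3 Boundedness analysis

### 3.1 A short review of earlier results

Oja and Karhunen [2] proved boundedness for $r=1$. Hornik and Kuan [5] discussed the difficulty of this question for several neurons. Karhunen [6] found exact step conditions for SNL, and step conditions for rules of deflation type are studied in [7]. Liu and Liu [8, Lemma 3.1] bound the SGA iterates over a finite horizon $t\le T/\gamma$. The deterministic discrete-time approach [9] replaces $xx^T$ by a fixed covariance, so it does not address fluctuating inputs.

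These works treat particular rules. We know of no earlier necessary and sufficient condition on $C$, and of no earlier proof that the WSA can be unbounded with bounded inputs and arbitrarily small steps.

Two classical ideas are used below. One is that of diagonal solutions to Lyapunov inequalities [10]. The other is that a vector field cannot point outward at the boundary of an invariant set [11].

### 3.2 Arbitrary bounded inputs

The next two theorems are proved in Appendices A and B.

**Theorem 1.** *For (2.1) with $A=I$, the following are equivalent.*

*(a) Some diagonal matrix $D$ satisfies*

$$CD+DC^T\succeq \mathbf 1\mathbf 1^T+CC^T. \tag{3.1}$$

*(b) For every $W_0$ there is $\bar\gamma>0$ such that the iterates are bounded uniformly over all admissible inputs and all steps $\gamma_t\le\bar\gamma$.*

*(c) For some full-rank $W_0$ and some constant step $\gamma>0$, every admissible input sequence gives a bounded trajectory.*

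*Under (a), let $L=\max(4,\|W_0\|^2)$. One may take $\bar\gamma=1/(4L\|D\|^2)$, and then $W_t^TW_t\preceq LD$ for all $t$.*

**Theorem 2.** *For (2.1) with $A=I$, the following are equivalent.*

*(a) Some diagonal matrix $D$ satisfies*

$$CD+DC^T\succeq \mathbf 1\mathbf 1^T. \tag{3.2}$$

*(b) For every $W_0$ there is $\sigma>0$ such that the iterates are bounded uniformly over all admissible inputs and all steps with $\sum\gamma_t^2\le\sigma$.*

*(c) For some full-rank $W_0$ and some steps with $\sum\gamma_t=\infty$, every admissible input sequence gives a bounded trajectory.*

For unequal gains we have the following sufficient condition, proved in Appendix A.

**Proposition 1.** *Let $D$ be positive diagonal and let $\varepsilon>0$. Suppose that*

$$S:=ACD+DC^TA-\alpha\mathbf 1^T-\mathbf 1\alpha^T\ \succeq\ \varepsilon\,(\alpha\alpha^T+ACC^TA). \tag{3.3}$$

*Then the set $\{W:W^TW\preceq D\}$ is invariant for admissible inputs and steps $\gamma\le\varepsilon/(2\max(1,\|D\|^2))$.*

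### 3.3 Random inputs

At a constant step, failure of (3.1) also affects random inputs. The following theorem is proved in Appendix C.

**Theorem 3.** *Let $A=I$, let $C$ have nonnegative entries, and suppose that (3.1) has no diagonal solution. Take rich inputs, any constant step $\gamma>0$ and any full-rank $W_0$. Then $\|W_t\|\to\infty$ with positive probability. Moreover, almost surely $W_t$ visits each compact set of full-rank matrices only finitely often.*

### 3.4 Analysis of the results

**Bounded algorithms.** For SNL, $D=\frac{r+1}2I$ solves (3.1). For SGA and GHA with any relative gains, $AC$ is lower triangular with positive diagonal. Take $D=\mathrm{Diag}(\theta^{2k})$. As $\theta\to\infty$, the matrix $D^{-1/2}ACD^{1/2}$ tends to $A$, so $ACD+DC^TA$ is positive definite for large $\theta$. All large multiples of $D$ then satisfy (3.3).

**The WSA.** Here $C=\beta b^T$ with $b_k=1/\beta_k$. Choose $z$ with $\beta^Tz=0$ and $\mathbf 1^Tz\ne0$. For every diagonal $D$,

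$$z^T(CD+DC^T)z=0<(\mathbf 1^Tz)^2.$$

Thus (3.1) and (3.2) both fail. By Theorem 2, no nonsummable step sequence protects the WSA against all admissible inputs, even if it starts at the exact eigenvectors.

By Theorem 3, with rich inputs and any constant step, its mean square error tends to infinity. It has no stationary regime near the eigenvectors. Approximations of the kind derived in [1] therefore cannot be extended to the limit $t\to\infty$ at fixed $\gamma$, even by truncating the inputs. This does not contradict their accuracy over finite horizons.

**A repair of the WSA.** Fix $0<s<\beta_1$ and use the relative gains

$$\alpha_k=1/(\beta_k-s).$$

Put $h=\alpha\circ\beta=\mathbf 1+s\alpha$ and $D=L\,\mathrm{Diag}(\beta\circ h)$. Then $AC=hb^T$ and $ACD=Lhh^T$. Writing $u=\alpha^Tz$ and $v=h^Tz$, we get

$$z^TSz=2Lv^2-2u(v-su)\ge(2L-1/s)v^2+su^2.$$

The quadratic form on the right of (3.3) is $\varepsilon(u^2+|b|^2v^2)$. So Proposition 1 applies for every $L\ge1/s$, and the modified rule is bounded from any initial state at small steps.

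The modification also preserves local stability of the eigenvectors when the $r+1$ largest eigenvalues are distinct. Indeed, the Jacobian in [1, Appendix A] splits into negative scalars and $2\times2$ blocks with negative diagonal and positive determinant. Multiplying rows by positive gains preserves these signs.

**The two criteria differ.** The matrix

$$C=\begin{pmatrix}1&1&2\\1&1&0\\0&2&1\end{pmatrix}$$

satisfies (3.2) with $D=I$. For $z=(1,-1,0)^T$ we have $C^Tz=2e_3$, so $z^T(CD+DC^T)z=0<|C^Tz|^2$ for every diagonal $D$. Hence (3.1) fails.

**Remark (OFA).** The OFA field of [1] is

$$f_k=(1-|w_k|^2+y_k^2)w_k-y_kx-\beta\sum_{i>k}y_iy_kw_i.$$

If $|x|\le\rho<1$ and the columns $i>k$ are bounded, then $w_k^Tf_k\le c|w_k|^2-(1-\rho^2)|w_k|^4$ for some constant $c$. Descending induction on $k$ gives boundedness at small steps. In contrast, an input of length $\rho>1$ parallel to the last column $w$ multiplies that column by $1+\gamma(\rho^2-1)(|w|^2-1)$. Repeating this input causes divergence if $|w|>1$ and $\sum\gamma_t=\infty$.

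## 4 The critical step size of the WSA

Theorem 2 excludes a deterministic bound for the WSA with nonsummable steps. Almost sure boundedness remains possible if the steps decrease fast enough. Define

$$\kappa=\frac{\beta_r}{\beta_1},\qquad c_*=\frac{\sqrt2}{\kappa-1}.$$

The following theorem is proved in Appendix D.

**Theorem 4.** *Consider the WSA with $A=I$.*

*(i) Let $0<c<c_*$ and let $W_0$ be given. There is $t_0$ with the following property. If $\gamma_t\le c/\sqrt{t+t_0}$ for all $t$, and the inputs are i.i.d. and admissible with $\mathbb E\,xx^T$ nonsingular, then $\sup_t\|W_t\|<\infty$ almost surely.*

*(ii) If $\liminf\sqrt t\,\gamma_t>c_*$, the inputs are rich and $W_0$ has full rank, then $\|W_t\|\to\infty$ with positive probability.*

For steps $c(t+t_0)^{-\theta}$, part (i) covers every $\theta>1/2$ and every $c$, provided $t_0$ is large. Part (ii) covers every $\theta<1/2$, however small $c>0$ is.

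The constant has a simple origin. The worst input increases $\|W\|^2$ by $(\kappa-1)^2/2$ per unit of accumulated step size. The update can overshoot once $\gamma_t\|W_t\|^2$ exceeds $2$. For $\gamma_t=c/\sqrt t$, the product $\gamma_t\sum_{u<t}\gamma_u$ tends to $2c^2$, so the threshold is $c^2(\kappa-1)^2=2$.

## 5 Conclusion

For the family (2.1) with a common step size, two matrix inequalities decide boundedness under bounded inputs. The boundedness property required in [1] holds at small steps for SGA and GHA. For the WSA it fails in the worst case, holds almost surely below a sharp threshold on decreasing steps, and is restored by a change of relative gains.

We have not treated the boundary case $c=c_*$ or necessity for unequal gains. Our positive results concern boundedness; they do not identify the limit of the iterates.

## A Proof of Proposition 1 and of sufficiency in Theorems 1 and 2

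Let $Z=D-W^TW\succeq0$ and $U=xy^TA-WM$, so that $W^+=W+\gamma U$. Diagonal matrices commute, so

$$W^TU=ZM-Y(DC^TA-\mathbf 1\alpha^T)Y.$$

Therefore

$$Z^+=(I-\gamma M)^TZ(I-\gamma M)+\gamma\,YSY-\gamma^2(M^TZM+U^TU). \tag{A.1}$$

Fix $\nu\in\mathbb R^r$ and put $z=Y\nu$. Then $M\nu=YC^TAz$ and $U\nu=(\alpha^Tz)x-WM\nu$. Since $|x|\le1$ and $y_k^2\le|w_k|^2\le\|D\|$,

$$\begin{aligned}\nu^T(M^TZM+U^TU)\nu&\le2(\alpha^Tz)^2+2(M\nu)^TD(M\nu)\\&\le2(\alpha^Tz)^2+2\|D\|^2|C^TAz|^2.\end{aligned} \tag{A.2}$$

Under the hypotheses of Proposition 1, the second term of (A.1) thus dominates the third. Hence $Z^+\succeq0$, which proves the proposition.

Now let $A=I$. If $D$ solves (3.1), the diagonal entries show that $D\succeq I$. For $L\ge4$, the matrix $LD$ satisfies (3.3) with $\varepsilon=L/2$. This gives (a)⇒(b) in Theorem 1, with the stated constants.

If $D$ solves (3.2), then $D\succeq I/2$, and the matrix $S$ associated with $LD$ is positive semidefinite for $L\ge2$. Put $L_0=\max(2,2\|W_0\|^2)$. By (A.1) and (A.2) there is $c_1>0$ such that, for $L_0\le L\le2L_0$,

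$$W^TW\preceq LD\quad\Longrightarrow\quad (W^+)^TW^+\preceq(L+c_1\gamma^2)D.$$

This gives (a)⇒(b) in Theorem 2 with $\sigma=L_0/c_1$.

In both theorems, (b)⇒(c) is immediate. ∎

## B Proof of necessity in Theorems 1 and 2

Throughout this appendix, $A=I$ and $\sum\gamma_t=\infty$. A state is *reachable* from a given state and time if finitely many admissible inputs lead to it.

If the starting state has full rank, every reachable state is a limit of full-rank states reachable at the same time. Indeed, $\det(W_t^TW_t)$ is a polynomial in the inputs, and it is nonzero when all inputs vanish.

### B.1 Steering the Gram matrix

For a continuous control $y(s)\in\mathbb R^r$, let $M=YC^TY$ and consider

$$\dot G=2yy^T-M^TG-GM. \tag{B.1}$$

Let $\Phi_{u,s}$ solve $\partial_s\Phi_{u,s}=-\Phi_{u,s}M(s)$ with $\Phi_{u,u}=I$. Then

$$G(s)=\Phi_{0,s}^TG(0)\Phi_{0,s}+2\int_0^s\Phi_{u,s}^T\,y(u)y(u)^T\,\Phi_{u,s}\,du. \tag{B.2}$$

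Positive definiteness is therefore preserved. Also, if $G(0)\succeq0$ and $s>0$, then

$$y(s)\in\operatorname{range}G(s). \tag{B.3}$$

To see this, note that $G(s)v=0$ forces $y(u)^T\Phi_{u,s}v=0$ for all $u\le s$, and take $u=s$.

**Lemma 1.** *Let $W$ have full rank and let $G(0)=W^TW$. For every starting time and every $s\ge0$, the matrix $G(s)$ is a limit of Gram matrices of states reachable from $W$.*

*Proof.* On $[0,s]$ the solution stays in a compact set of positive definite matrices. For a state $W$ whose Gram matrix is near this set, take

$$x=\rho\,W(W^TW)^{-1}y.$$

This input is admissible for all $\rho\le\rho_0$, with $\rho_0>0$ uniform, and $W^Tx=\rho y$. By (2.2), it changes the Gram matrix by $\tau$ times the right side of (B.1), plus $O(\tau^2)$, where $\tau=\gamma\rho^2$.

For any $\bar\tau>0$, the steps $\tau_t=\min(\gamma_t\rho_0^2,\bar\tau)$ have infinite sum. After shortening the last one, they cover exactly $[0,s]$. The resulting Euler scheme converges as $\bar\tau\to0$. ∎

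### B.2 Necessity of (3.2)

Assume (c) of either theorem. Some reachable full-rank state must have a bounded reachable set. Otherwise we could move successively to full-rank states of norm greater than $1,2,3,\dots$, producing an unbounded trajectory.

Restart from such a state. Let $\mathcal W$ be the closure of its reachable set, and let $\mathcal G=\{W^TW:W\in\mathcal W\}$. The set $\mathcal G$ is compact. By Lemma 1, density of the full-rank states and continuity, it is forward invariant under (B.1) for every control. Define

$$H(\nu)=\max_{G\in\mathcal G}\nu^TG\nu.$$

**Lemma 2.** *Suppose that $\nu$ has no zero entry and that $G\in\mathcal G$ attains $H(\nu)$. Then the diagonal matrix $D$ defined by $D\nu=G\nu$ solves (3.2).*

*Proof.* Given $z\in\mathbb R^r$, run (B.1) from $G$ with the constant control $y_k=z_k/\nu_k$. By maximality, the initial derivative of $\nu^TG\nu$ is nonpositive. That derivative equals

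$$2(y^T\nu)^2-2(D\nu)^TYC^TY\nu=2(\mathbf 1^Tz)^2-z^T(CD+DC^T)z.\qquad∎$$

Taking $\nu=\mathbf 1$ completes the proof of Theorem 2.

### B.3 Necessity of (3.1)

Now let the step be constant. Then $\mathcal W$ is also invariant under every admissible step (2.2).

Write $T(D)=CD+DC^T$. Among the solutions of (3.2), choose $D_0$ for which $\mathcal N=\ker T(D_0)$ has least dimension. Sums of solutions are solutions, and $\ker T(D_0+D)=\mathcal N\cap\ker T(D)$. Hence

$$\mathcal N\subset\mathbf 1^\perp,\qquad \mathcal N\subset\ker T(D)\ \text{ for every solution } D \text{ of (3.2)}. \tag{B.4}$$

If $\mathcal N\subset\ker C^T$, a large multiple of $D_0$ solves (3.1). Suppose instead that $z\in\mathcal N$ and $g=C^Tz\ne0$. We construct $W^+\in\mathcal W$ and $\nu$ with $|W^+\nu|^2>H(\nu)$, which is a contradiction.

*Case 1: $z\circ g\ne0$.* Choose $\nu$ with positive entries such that $\sum_kz_k^2g_k/\nu_k^2\ne0$. On a short interval $-s_0\le s\le0$, define

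$$\nu_k(s)=(\nu_k^2+2s\,z_kg_k)^{1/2},\qquad y_k(s)=z_k/\nu_k(s).$$

Along this curve, $\dot\nu=y\circ g=M\nu$ and $y^T\nu=\mathbf 1^Tz=0$. Consequently $\nu(s)^TG(s)\nu(s)$ is constant for every solution of (B.1).

The function $H(\nu(s))$ is constant too. If $G$ attains $H(\nu(s))$, then Lemma 2 and (B.4) give

$$\nu(s)^TG\dot\nu(s)=z^TDC^Tz=0. \tag{B.5}$$

Using this $G$ as a competitor at $s'$ yields $H(\nu(s'))\ge H(\nu(s))-O((s'-s)^2)$, uniformly in $s$ and $s'$. Exchanging $s$ and $s'$ shows that the derivative vanishes.

Start (B.1) at time $-s_0$ from a maximizer for $\nu(-s_0)$. At time $0$ we obtain a maximizer $G=W^TW$ for $\nu$, with $W\in\mathcal W$. By (B.3), there are an admissible $x$ and $\rho>0$ with $W^Tx=\rho y$, where $y=y(0)$. This input gives

$$W^+\nu=W\nu-\gamma\rho^2\,W(y\circ g).$$

The two terms are orthogonal by (B.5). The second is nonzero because $x^TW(y\circ g)=\rho\sum_ky_k^2g_k\ne0$. Hence $|W^+\nu|^2>H(\nu)$.

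*Case 2: $z\circ g=0$.* Choose $i$ with $g_i\ne0$; then $z_i=0$. Let $\nu$ be the indicator vector of the support of $z$. For each of the controls $y=z$ and $y=e_i$, we have $y^T\nu=0$ and $M\nu=0$. Both flows therefore preserve $\nu^TG\nu$.

Starting from a maximizer for $\nu$, run the first flow and then the second, each for unit time. The first puts $z$ in the range of $G$. The second puts $e_i$ in the range. It also keeps $z$ there, by (B.2), since its propagator only rescales coordinate $i$.

We obtain a maximizer $W^TW$ with $W\in\mathcal W$, and admissible inputs $x_\pm$ with $W^Tx_\pm=\rho(z\pm e_i)$ for some $\rho>0$. In particular $w_i\ne0$. These inputs give

$$W^+\nu=W\nu\mp\gamma\rho^2g_i\,w_i.$$

For at least one sign, $|W^+\nu|^2>H(\nu)$. This completes the proof of Theorem 1. ∎

## C Proof of Theorem 3

Let $\omega_t$ be the largest column norm of $W_t$.

**Lemma 3.** *Let $A=I$, let $C$ have nonnegative entries, and let the inputs be rich. There is a constant $Q$ with the following property. Suppose that, from time $s$ on, $0<g_t\le\min(1,\gamma_t)$ and $g_{t+1}\ge g_t/2$. If $g_s\omega_s^2>Q$, then $\omega_t\to\infty$ with conditional probability at least $1/2$.*

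*Proof.* Let $w_k=\omega e$ be a longest column, with $|e|=1$, and put $f=\sum_ic_{ki}(e^Tw_i)w_i$. Then $|f|\ge e^Tf\ge\omega^2$, and

$$e^Tw_k^+=\omega+\gamma\omega(e^Tx)^2-\gamma\omega(e^Tx)(f^Tx).$$

The density is bounded and supported in the ball. So there is $c_2$ such that, outside an event of probability at most $c_2\eta$, both $|e^Tx|\ge\eta$ and $|f^Tx|\ge\eta|f|$. Take $\eta=2(g_t\omega^2)^{-1/2}$. Outside that event,

$$|w_k^+|\ge\big(\gamma_t(4/g_t-1)-1\big)\omega\ge2\omega,$$

and so $g_t\omega_t^2$ at least doubles. The probability that this ever fails is at most $2c_2\sum_{j\ge0}(2^jQ)^{-1/2}$. This is below $1/2$ for large $Q$. ∎

Take $g_t=g=\min(1,\gamma)$. By Theorem 1, from each full-rank state a finite admissible sequence reaches $g\omega^2>Q$. This strict inequality survives small changes of the state and of the inputs. By richness and Lemma 3, the probability of divergence is therefore bounded below by a positive constant on each compact set of full-rank matrices.

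By the Markov property and Lévy's zero–one law, divergence occurs almost surely on the event that such a set is visited infinitely often. These two events are incompatible, so the latter has probability zero. A countable exhaustion by compact sets finishes the proof. ∎

## D Proof of Theorem 4

Let $b_k=1/\beta_k$ and $B=\mathrm{Diag}(b)$, and set

$$m=\frac{b_1+b_r}2,\qquad\delta=\frac{b_1-b_r}2,\qquad\mu=b_1b_r=m^2-\delta^2.$$

Note that $2\delta\beta_r=\kappa-1$. Put

$$V=WB,\qquad K=V^TV,\qquad a=V^Tx=By,\qquad p=Vy,\qquad q=a^Ty=x^Tp.$$

The WSA becomes

$$V^+=V(I-\gamma yy^T)+\gamma\,xa^T=V+\gamma(xa^T-py^T). \tag{D.1}$$

For admissible $x$ we have $|p|\ge q\ge b_r|y|^2$ and $q\ge\beta_1|a|^2$.

### D.1 A deterministic growth bound

Fix $0<\eta<1$, and suppose that $\gamma\le1$ and $\gamma\|W\|^2\le2-\eta$. Expanding (D.1) gives

$$\begin{aligned}\operatorname{Tr}K^+-\operatorname{Tr}K&=2\gamma(|a|^2-|p|^2)+\gamma^2(|x|^2|a|^2-2q^2+|p|^2|y|^2)\\&\le\gamma(3|a|^2-\eta|p|^2).\end{aligned} \tag{D.2}$$

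For $\varepsilon>0$ define

$$\Psi(V)=\operatorname{Tr}K-\mu\log\det(K+\varepsilon I).$$

We claim that, if $\varepsilon$ is small enough and then $\gamma$ is small enough,

$$\Psi(V^+)-\Psi(V)\le\gamma(2\delta^2+\eta). \tag{D.3}$$

For fixed $\varepsilon$, the first and second derivatives of $V\mapsto\log\det(K+\varepsilon I)$ are bounded uniformly in $V$. This follows from $\|V(K+\varepsilon I)^{-1/2}\|\le1$ and $\|(K+\varepsilon I)^{-1/2}\|\le\varepsilon^{-1/2}$. Thus

$$\Psi(V^+)-\Psi(V)\le\gamma\big(3|a|^2-\eta|p|^2+c_\varepsilon(|a|+|p||y|)\big).$$

Since $|a|$ and $|y|$ are $O(|p|^{1/2})$, this is negative when $|p|$ exceeds a constant depending on $\varepsilon$, $\eta$ and the weights.

Below that constant, $V^+-V=O(\gamma)$. The increment of $\Psi$ is then $\gamma\Psi'+O(\gamma^2)$, where $\Psi'$ is the derivative in the direction $xa^T-py^T$. Let $\xi=a^T(K+\varepsilon I)^{-1}a$, so that $0\le\xi\le1$. Using $B^2+\mu I\preceq2mB$, we obtain

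$$\tfrac12\Psi'\le|a|^2-|p|^2-\mu\xi+\mu|y|^2\le2mq-|p|^2-\mu\xi.$$

If $\xi=0$, then $y=0$ and the state does not move. Otherwise, Cauchy–Schwarz gives

$$q^2\le\xi(|p|^2+\varepsilon|y|^2)\le\xi(|p|^2+\varepsilon q/b_r).$$

Eliminating $|p|^2$ and maximizing over $q$, we find

$$\tfrac12\Psi'\le\xi\Big[\Big(m+\frac{\varepsilon}{2b_r}\Big)^2-\mu\Big]\le\delta^2+O(\varepsilon).$$

This proves (D.3).

Now assume $\gamma_t\le c/\sqrt{t+t_0}$ with $t_0$ large. We have $\Psi\ge(1-\eta)\operatorname{Tr}K-O(1)$ and $\|W\|^2\le\beta_r^2\operatorname{Tr}K$. Also $\gamma_t\sum_{u<t}\gamma_u\le2c^2$. If $\gamma_u\|W_u\|^2\le2-\eta$ for all $u<t$, summing (D.3) yields

$$\gamma_t\|W_t\|^2\le\frac{\beta_r^2}{1-\eta}\Big(2c^2(2\delta^2+\eta)+O(t_0^{-1/2})\Big),$$

uniformly in $t$. For $c<c_*$ we have $4c^2\delta^2\beta_r^2=c^2(\kappa-1)^2<2$. Choose $\eta$ small and then $t_0$ large, so that the right side is at most $2-\eta$. By induction, (D.2) holds at all times, for all admissible inputs.

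### D.2 Proof of (i)

Put $N_t=\operatorname{Tr}K_t$. By (D.2), for any $J>0$,

$$N_{t+1}-N_t\le\gamma_t\zeta_t,\qquad \zeta_t=\max\big(3|a_t|^2-\eta\beta_1^2|a_t|^4,\,-J\big).$$

The variables $\zeta_t$ are bounded, with an upper bound independent of $J$.

Let $\lambda>0$ be the least eigenvalue of $\mathbb E\,xx^T$. Given the past, $|a_t|^2$ is at most $N_t$ and has mean at least $\lambda N_t$. Hence $|a_t|^2\ge\lambda N_t/2$ with conditional probability at least $\lambda/2$. We may therefore choose $J$, and then $\bar N$, so that $\zeta_t$ has conditional mean at most $-1$ whenever $N_t\ge\bar N$. On that event, $e^{\theta\zeta_t}$ has conditional mean at most $1$ for all $0\le\theta\le\theta_0$, with $\theta_0>0$ fixed.

Fix $s$ and let $\theta_s'=\theta_0\sqrt{s+t_0}/c$. The process $\exp(\theta_s'(N_t-N_s))$, for $t\ge s$, stopped when $N_t<\bar N$, is a supermartingale. The probability that $N_t$ reaches $N_s+1$ before this stopping time is thus at most $e^{-\theta_s'}$.

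These probabilities are summable in $s$, so almost surely only finitely many such events occur. Upward increments of $N_t$ are uniformly bounded, so every new excursion above $\bar N$ starts at a uniformly bounded height. Hence $\sup_tN_t<\infty$ almost surely. ∎

### D.3 Proof of (ii)

Choose $c>c_*$ such that eventually $\gamma_t\ge g_t:=c/\sqrt t$. By shortening the inputs, we can imitate the steps $g_t$. By Lemma 3 and richness, it suffices to find one finite admissible sequence that reaches $g_t\omega_t^2>Q$ at a large time $t$.

Keep the inputs in the plane of vectors in $\operatorname{range}W_0$ that are orthogonal to $w_2,\dots,w_{r-1}$. Those columns then stay fixed. The projections of $w_1$ and $w_r$ on the plane are initially independent and follow the WSA with weights $\beta_1,\beta_r$. We may therefore assume $n=r=2$.

When $V$ is invertible, a prescribed $y$ is produced by $x=V^{-T}By$, and $|x|^2=a^TK^{-1}a$. If $|x|\le1$ and $|y|\le1$, then (D.1) gives, uniformly in $K$,

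$$K^+=(I-\gamma yy^T)K(I-\gamma yy^T)+2\gamma aa^T+O(\gamma^2). \tag{D.4}$$

*Growth.* Let $u=(1,1)^T/\sqrt2$ and $\nu=(1,-1)^T/\sqrt2$, so that $Bu=mu+\delta\nu$. Choose $0<\rho<1$ with $\rho c>c_*$. For $y=\rho u$ and $\tau=\gamma\rho^2$, equation (D.4) in the basis $(u,\nu)$ reads, up to $O(\gamma^2)$,

$$K_{11}^+=(1-\tau)^2K_{11}+2\tau m^2,\quad K_{12}^+=(1-\tau)K_{12}+2\tau m\delta,\quad K_{22}^+=K_{22}+2\tau\delta^2.$$

Consider the region

$$|K_{11}-m^2|<\eta,\qquad|K_{12}-2m\delta|<\eta,\qquad K_{22}>1/\eta.$$

As $\eta\to0$, the matrix $K^{-1}$ tends to $\mathrm{Diag}(m^{-2},0)$ uniformly on this region, so $|x|^2\to\rho^2$. Fix $\eta$ so small that $x$ is admissible and $K\succeq(m^2/2)I$ there.

Under the flow (B.1) with control $u$, we have $K_{11}\to m^2$, $K_{12}\to2m\delta$ and $K_{22}\to\infty$. The region is therefore reachable, by Lemma 1. Once there, apply zero inputs until $g_t$ is small enough for the recursion to preserve the region. Then use $y=\rho u$ at each step. Summation gives $g_tK_{22}(t)\to4\rho^2\delta^2c^2$. Thus, for some unit vectors $v_t$,

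$$\sqrt{g_t}\,V_t=2\rho\delta c\;v_t\nu^T+o(1). \tag{D.5}$$

*Transfer to the last column.* Given $\eta'>0$, there is a piecewise constant unit control $\bar y(s)$ on some interval $[0,T]$ whose propagator, defined by $\dot\Phi=-\Phi\bar y\bar y^T$ and $\Phi(0)=I$, satisfies

$$|\nu^T\Phi(T)+e_2^T|<\eta'.$$

This is the familiar dragging of a vector by successive projections [12]. Divide the arc from $\nu$ to $-e_2$ into $j$ equal parts. For each successive endpoint, hold $\bar y$ orthogonal to it for a long time. The propagator approximates the product of the projections on these endpoints, and the retained length $\cos^j(\pi/(4j))$ tends to one.

From a large time $t$, follow this control with $y=\rho'\bar y(s)$, advancing $s$ by $\gamma\rho'^2$ at each step. For fixed $\rho'$ this takes $O(\sqrt t)$ steps. During them the step size is $g_t(1+o(1))$, and the errors in (D.4) sum to $o(1)$. Hence $K\succeq(m^2/4)e^{-2T}I$ as long as the inputs are admissible. For a sufficiently small fixed $\rho'$, this bound in turn makes the next input admissible.

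The terms $\gamma xa^T$ in (D.1) contribute $O(1)$ during this phase. At its end, (D.5) therefore gives

$$\sqrt g\,W=-\ell\,v_te_2^T+O(\eta')+o(1),\qquad \ell=\rho c(\kappa-1)>\sqrt2,$$

where $g$ is the current step size.

*Overshoot.* Apply the input $v_t$ a fixed number of times. As $t\to\infty$, the rescaled matrix $\sqrt g\,W$ follows the update (2.1) with unit step and with the linear term $y_kx$ removed, up to $o(1)$. This limiting map sends $\sigma v_te_2^T$ to $\sigma(1-\sigma^2)v_te_2^T$. Starting from $|\sigma|=\ell>\sqrt2$, its iterates tend to infinity in norm.

Choose the number of steps so that $\sigma^2>2Q$. Then choose $\eta'$ small and finally $t$ large. By continuity, the resulting admissible sequence reaches $g\omega^2>Q$. ∎
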